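# Output Consensus of Heterogeneous Nonlinear Multi-agent Systems: When Output Communication Can Replace Compensator Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that can each track a private copy of a leader can reach consensus by exchanging compensator states. If they receive only a weighted sum of relative outputs, existing designs need small gain conditions or special agent dynamics. This note determines when such restrictions can be removed. The leader is a known smooth system on a compact set, observable over a finite window, and the digraph is fixed and rooted at the leader. Each agent is only assumed to have a local regulator with an input-to-state stability bound of arbitrary gain.

We prove that consensus in time-averaged mean square is achievable for every such family of agents if and only if the leader has zero topological entropy or the followers form no directed cycle. For zero entropy, one compensator works almost surely for all agents. It is randomized and infinite-dimensional, and it uses a common clock and one graph-dependent gain. It gives asymptotic consensus for observable leaders that are neutrally stable linear or in action-angle form. For every leader of positive entropy and every graph with a cycle, we construct sampled-data agents that reach consensus by exchanging compensator states, but under no control law based on output communication.

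## I. Introduction

Output consensus of heterogeneous agents is usually obtained in two steps [1]–[3]. Distributed compensators first agree on a trajectory of the leader, and a local regulator then makes each agent follow its own compensator. When the compensators exchange their own variables, the two layers form a cascade and can be designed separately.

Under output communication, an agent receives only a weighted sum of physical output differences. Its tracking error then disturbs the compensators of its neighbors, whose corrections cause further tracking errors. Zhu, Chen and Middleton [4] handled this loop by imposing small gain conditions on the regulators. Li and Wang [5] removed these conditions for parametric strict feedback agents and a neutrally stable linear leader. Their compensator supplies enough derivatives of the reference for the tracking errors to decouple from the network.

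That decoupling needs agents that can follow arbitrary smooth references, which fails with unstable zero dynamics or input delays. Other designs assume minimum phase agents [6] or incremental passivity [7], or give approximate synchronization of linear agents [8]. These results leave open whether the restrictions belong to the methods or to output communication itself.

In this note we answer that question for time-averaged consensus, with a known observable leader on a compact set and a fixed rooted digraph. Relative to [4]–[8], the contributions are as follows.

- For a leader of zero entropy, one compensator works with all local regulators that have an input-to-state stability (ISS) bound, whatever their gains and decay rates. The agents may be non-minimum phase, delayed or adaptive (Theorems 1 and 2).
- The convergence is asymptotic for neutrally stable linear leaders and for nonlinear leaders in action-angle form. Thus, on compact sets of leader states and with probability one, the tracking result of [5] extends to all agents that have such regulators (Theorem 2).
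- For every leader of positive entropy and every graph with a cycle, output communication is strictly weaker than compensator communication. We construct agents that reach consensus on every acyclic rooted graph, but under no control law on the given graph. This holds although all models are known and all measurements are exact (Theorems 3–5).

Several tools are borrowed. Exponential weights are standard in online learning [9], as are holding a decision over a batch [10] and the link between regret and passivity [11]. McGoff and Nobel [12] showed that zero entropy permits consistent fitting of dynamical models under independent noise. Entropy also governs estimation over channels of prescribed capacity [13]. Here, by contrast, the perturbations are generated by the agents' own corrections. Our impossibility proof uses dithered quantization [14] and a counting argument in the style of Katok [15].

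Section II states the problem. Section III contains the compensator, its analysis and the impossibility theorem. Section IV gives an example.

***Notation.*** $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and logarithms are natural. $\mathcal K$ is the class of continuous strictly increasing functions on $[0,\infty)$ that vanish at zero. For $v\ge0$, let $\langle v\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tv\,dt$.

## II. Problem Formulation and Preliminaries

The leader is
$$\dot x_0=f(x_0),\qquad y_0=q(x_0)\in\mathbb R,\qquad x_0\in W, \tag{1}$$
where $f$ and $q$ are $C^\infty$ on $\mathbb R^\nu$, and $W$ is compact and forward invariant. Let $\phi_t$ be the flow, $y^w(t)=q(\phi_tw)$ and $M=\max_W|q|$.

Let $S(T,r)$ be the least size of a set $E\subset W$ such that every $y^w$, $w\in W$, is uniformly within $r$ on $[0,T]$ of some $y^{w'}$, $w'\in E$. The *entropy of the leader* is
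$$h=\sup_{r>0}\ \limsup_{T\to\infty}\frac1T\log S(T,r).$$
It is finite because $f$ is Lipschitz on $W$. Under Assumption 2 below, it equals the topological entropy of (1).

The followers $i=1,\dots,N$ are causal systems with inputs $u_i$ and scalar outputs $y_i$. They may contain unknown parameters and disturbances, and the disturbances may depend causally on the closed loop.

The graph $\bar{\mathcal G}$ on $\{0,\dots,N\}$ has weights $a_{ij}\ge0$, with $a_{ii}=0$ and an edge $j\to i$ when $a_{ij}>0$. Its restriction to the followers is $\mathcal G$. Put $a_i=\sum_{j=0}^Na_{ij}$ and $\mathcal H=\operatorname{diag}(a_i)-[a_{ij}]_{i,j=1}^N$. As in [5], agent $i$ receives
$$e_{vi}=\sum_{j=0}^Na_{ij}(y_i-y_j),\qquad\text{so that}\qquad e_v=\mathcal H(y-y_0\mathbf 1).$$

A control law uses *output communication* if each $u_i$ is a causal measurable function of $e_{vi}$, $y_i$ and the local measurements of agent $i$. The law may be time-varying and randomized, and it may be designed with full knowledge of the graph and the models.

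**Problem 1.** Find a control law using output communication with the following property. For all initial states and uncertainties, with probability one, the states and inputs of the agents are bounded and $\langle(y_i-y_0)^2\rangle=0$ for all $i$.

If moreover $y_i-y_0\to0$ for all $i$, we speak of *asymptotic consensus*.

A *reference* is a right-continuous function $\eta_i:[0,\infty)\to W$ that solves (1) except for jumps at integer times. Write
$$\Delta_i(n)=|\eta_i(n)-\eta_i(n^-)|,\qquad \hat y_i=q(\eta_i),\qquad \hat e_i=y_i-\hat y_i .$$

**Definition 1.** Agent $i$ is *regulable* if it has a causal local regulator, driven by $\eta_i$, with the following property. For every reference, initial state and uncertainty, the local signals are bounded, and there are $\gamma\in\mathcal K$ and a nonincreasing function $b$ tending to zero such that
$$|\hat e_i(t)|\le b(t-\tau)+\gamma\Big(\max_{\tau<n\le t}\Delta_i(n)\Big),\qquad 0\le\tau\le t. \tag{2}$$

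An empty maximum is zero. Inequality (2) is an ISS bound with respect to corrections of the reference. The functions $b$ and $\gamma$ are unrestricted, need not be known, and may depend on the solution. Two consequences are immediate.

- **(R1)** If the intervals between jumps tend to infinity, then $\langle\hat e_i^2\rangle=0$.
- **(R2)** If $\eta_i-x_0\to0$, then $\Delta_i(n)\to0$, and hence $y_i-y_0\to0$.

Each theorem states which of the following assumptions it uses.

**Assumption 1.** Every follower is reachable from node $0$ in $\bar{\mathcal G}$.

**Assumption 2.** For some integer $T_o\ge1$, the map $w\mapsto y^w|_{[0,T_o]}$ is injective on $W$.

**Assumption 3.** There is $\alpha\in\mathcal K$ such that, for all $w,w'\in W$ and $T\ge1$,
$$\max_{T\le t\le2T}|\phi_tw-\phi_tw'|\le\alpha\Big(\frac1T\int_0^T|\phi_tw-\phi_tw'|\,dt\Big).$$

**Lemma 1** ([2], [16, Ch. 6]). *Under Assumption 1, $\mathcal H$ is a nonsingular M-matrix. Hence there are $G=\operatorname{diag}(g_i)>0$ and $\mu>0$ such that*
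$$\mu(G\mathcal H+\mathcal H^TG)\ge2G. \tag{3}$$

**Lemma 2** (cf. [9, Ch. 2]). *Let $\pi$ be a probability on a countable set, let $\ell_0,\ell_1,\dots$ be bounded functions on it, and let $\epsilon_0\ge\epsilon_1\ge\dots>0$. Define probabilities $\pi_n\propto\pi\exp(-\epsilon_n\sum_{k<n}\ell_k)$. If $\pi(w)>0$, then*
$$\sum_{k<n}\big(\mathbb E_{\pi_k}\ell_k-\ell_k(w)\big)\le\frac{\log(1/\pi(w))}{\epsilon_n}+\frac18\sum_{k<n}\epsilon_k(\sup\ell_k-\inf\ell_k)^2 .$$

**Proof.** The function $\Phi_n(\epsilon)=-\epsilon^{-1}\log\mathbb E_\pi\exp(-\epsilon\sum_{k<n}\ell_k)$ is nonincreasing in $\epsilon$. Together with Hoeffding's lemma, this gives
$$\Phi_{k+1}(\epsilon_{k+1})-\Phi_k(\epsilon_k)\ge\mathbb E_{\pi_k}\ell_k-\tfrac18\epsilon_k(\sup\ell_k-\inf\ell_k)^2 .$$
Sum over $k<n$, and bound $\Phi_n(\epsilon_n)$ from above by keeping only the atom $w$. ∎

**Remark 1.** With compensator communication, regulable agents reach asymptotic consensus for every leader under Assumption 1, by a standard argument. Let $\bar f$ agree with $f$ on $W$ and have global Lipschitz constant $L$. Set $\chi_0=x_0$ and
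$$\dot\chi_i=\bar f(\chi_i)-\mu(L+1)\sum_{j=0}^Na_{ij}(\chi_i-\chi_j).$$
By (3), $V=\sum_ig_i|\chi_i-x_0|^2$ satisfies $\dot V\le-2V$. Let $\eta_i(n)$ be a point of $W$ nearest to $\chi_i(n)$, and apply (R2).

**Remark 2.** The agents of [5] are regulable. For an agent of order $r$, choose a Hurwitz polynomial $s^r+\sum_{l<r}c_ls^l$ and generate $\varrho$ by
$$\varrho^{(r)}=L_f^rq(\eta_i)-\sum_{l<r}c_l\big(\varrho^{(l)}-L_f^lq(\eta_i)\big),$$
where $L_f$ is the Lie derivative. The errors $\varrho^{(l)}-L_f^lq(\eta_i)$ decay exponentially between jumps and change by $O(\Delta_i(n))$ at a jump. So $\varrho,\dots,\varrho^{(r)}$ are bounded and available. Adaptive backstepping [17, Ch. 4] gives bounded signals and $y_i-\varrho\to0$, and (2) follows.

**Remark 3.** Assumption 3 is invariant under homeomorphic changes of coordinates, by Jensen's inequality for a concave modulus of continuity. It holds for neutrally stable linear leaders, which are isometric in a suitable norm. It also holds for action-angle leaders $\dot I=0$, $\dot\vartheta=\omega(I)$, with $\vartheta$ on a torus and $\omega$ Lipschitz.

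To see this, let $\psi(t)$ be the distance to $2\pi\mathbb Z$ of an affine function of slope $v\neq0$, and let $\bar\psi$ be its mean on $[0,T]$. If $|v|T\ge2\pi$, then $\bar\psi\ge\pi/4$. Otherwise $\psi\le|v|T/4$ on at most half of $[0,T]$, so $\bar\psi\ge|v|T/8$. In both cases $\psi\le17\bar\psi$ on $[0,2T]$.

Both classes have $h=0$, since their solutions separate at most linearly.

## III. Main Results

### A. A distributed dynamic compensator

Suppose $h=0$. By a diagonal argument there are $r_T\to0$, $T=1,2,\dots$, with $\log S(T,r_T)=o(T)$. Let $E_T$ be a set attaining $S(T,r_T)$, and define
$$\pi=\sum_{T\ge1}\frac{\operatorname{Unif}(E_T)}{T(T+1)},\qquad \Gamma_T=1+\log\big(T(T+1)|E_T|\big)=o(T).$$
Starting from $t_0=0$, put
$$\epsilon_n=\min\Big\{1,\sup_{T\ge\max(t_n,1)}\sqrt{\Gamma_T/T}\Big\},\qquad B_n=\lfloor\epsilon_n^{-1/2}\rfloor,\qquad t_{n+1}=t_n+B_n .$$
Then $t_n\ge n$, the sequence $\epsilon_n$ decreases to zero, and for $n\ge1$,
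$$\epsilon_n\ge t_n^{-1/2},\quad B_n\le t_n^{1/4},\quad B_n\to\infty,\quad \epsilon_nB_n\to0,\quad \Gamma_{t_n}/\epsilon_n=o(t_n). \tag{4}$$

Let $\mu$ satisfy (3). For $t\in[t_n,t_{n+1})$, the compensator of agent $i$ is
$$\begin{aligned}
&\dot J_i(t,w)=\big(y^w(t)-\zeta_i(t)\big)^2,\qquad J_i(0,w)=0,\\
&\pi_{i,n}(w)\propto\pi(w)\exp\big(-\epsilon_nJ_i(t_n,w)\big),\\
&m_i(t)=\sum_w\pi_{i,n}(w)y^w(t),\qquad \zeta_i=m_i-\mu e_{vi},\\
&\eta_i(t)=\phi_t(w_{i,n}),
\end{aligned} \tag{5}$$
where $w_{i,n}$ is drawn from $\pi_{i,n}$ at time $t_n$ with fresh private randomness.

The compensator fits leader trajectories to the signal $\zeta_i$, and hands one of them to the regulator for longer and longer periods. Its only input is $e_{vi}$.

**Theorem 1.** *Let $h=0$ and let Assumption 1 hold. Let $\hat e=y-\hat y$ be any locally square integrable signal that does not anticipate the draws. Then, with probability one,*
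$$\big\langle|G^{1/2}(\hat y-y_0\mathbf 1)|^2\big\rangle\le4\mu^2\big\langle|G^{1/2}\mathcal H\hat e|^2\big\rangle. \tag{6}$$

**Proof.** We may work on the event that the right side is finite. There $\int_0^T\zeta_i^2=O(T)$. On $[t_n,t_{n+1})$, define
$$p_i=m_i-y_0,\qquad \xi_i=\hat y_i-m_i,\qquad \sigma_i^2=\sum_w\pi_{i,n}(w)(y^w-m_i)^2 .$$

Let $T=t_n$. Choose $w^*\in E_T$ with $|y^{w^*}-y_0|\le r_T$ on $[0,T]$. Then $\pi(w^*)\ge e^{-\Gamma_T}$ and $J_i(T,w^*)=\int_0^T(y_0-\zeta_i)^2+o(T)$.

Apply Lemma 2 at $w^*$, with $\ell_k(w)=\int_{t_k}^{t_{k+1}}(y^w-\zeta_i)^2$. By the Cauchy–Schwarz inequality,
$$(\sup\ell_k-\inf\ell_k)^2\le16M^2B_k\int_{t_k}^{t_{k+1}}(M+|\zeta_i|)^2 ,$$
so the bound in Lemma 2 is $o(T)$ by (4). The $\pi_{i,k}$-average of $(y^w-\zeta_i)^2$ equals $\sigma_i^2+\mu^2e_{vi}^2$, while $(y_0-\zeta_i)^2=(p_i-\mu e_{vi})^2$. Therefore
$$\int_0^T\big(\sigma_i^2-p_i^2+2\mu p_ie_{vi}\big)\le o(T).$$

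Multiply by $g_i$ and sum over $i$. Since $e_v=\mathcal H(p+\xi+\hat e)$, inequality (3) gives
$$\int_0^T\sum_ig_i(\sigma_i^2+p_i^2)\le-2\mu\int_0^Tp^TG\mathcal H(\xi+\hat e)+o(T). \tag{7}$$

On $[t_k,t_{k+1})$, the functions $p$ and $\sigma_i$ are determined before the draws at $t_k$. Hence the integrals over these intervals of
$$p^TG\mathcal H\xi\qquad\text{and}\qquad(\hat y_i-y_0)^2-\sigma_i^2-p_i^2 \tag{8}$$
are martingale differences, bounded by a constant times $B_k$. By (4), $\sum_kB_k^2/t_{k+1}^2<\infty$. The martingale convergence theorem and Kronecker's lemma [18, Ch. 12] show that the integrals of (8) over $[0,T]$ are $o(T)$ almost surely.

Finally, $2\mu|p^TG\mathcal H\hat e|\le\frac12p^TGp+2\mu^2|G^{1/2}\mathcal H\hat e|^2$. So (7) yields
$$\int_0^T\sum_ig_i(\sigma_i^2+p_i^2)\le4\mu^2\int_0^T|G^{1/2}\mathcal H\hat e|^2+o(T). \tag{9}$$
The second expression in (8) turns (9) into (6) along $T=t_n$. This suffices because $t_{n+1}/t_n\to1$. ∎

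**Remark 4.** The jump times in (5) are fixed in advance, and the jump sizes are at most the diameter of $W$. Thus (R1) applies whatever happens in the network. This is why no gain condition arises.

### B. Stability analysis

**Theorem 2.** *Let $h=0$ and let Assumption 1 hold. Connect (5) to the regulators of any regulable agents. Then Problem 1 is solved. If Assumptions 2 and 3 also hold, asymptotic consensus is achieved with probability one.*

**Proof.** The local signals are bounded by Definition 1. Since $B_n\to\infty$, (R1) gives $\langle|\hat e|^2\rangle=0$. The first claim follows from (6).

For the second claim, the first claim and (9) give $\langle|e_v|^2\rangle=\langle|p|^2\rangle=0$. Hence $\langle(\zeta_i-y_0)^2\rangle=0$, and
$$J_i(T,w)=\int_0^T(y^w-y_0)^2+o(T)\quad\text{uniformly in }w.$$
For $\delta>0$, let $\mathcal B_n=\{w:\int_0^{t_n}(y^w-y_0)^2>\delta t_n\}$. Comparing with the atom $w^*$ above and using (4), we obtain
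$$\pi_{i,n}(\mathcal B_n)\le\exp\big(\Gamma_{t_n}-\epsilon_nt_n(\delta-o(1))\big)\le e^{-\delta\sqrt n/2}$$
for all large $n$. By the conditional Borel–Cantelli lemma [18, Ch. 12], $w_{i,n}\in\mathcal B_n$ only finitely often. Thus, almost surely,
$$\frac1{t_n}\int_0^{t_n}(y^{w_{i,n}}-y_0)^2\to0. \tag{10}$$

By Assumption 2 and compactness, for each $\delta>0$ there is $c>0$ such that $|w-w'|\ge\delta$ implies $\int_0^{T_o}(y^w-y^{w'})^2\ge c$. So the set of $t\le t_n-T_o$ with $|\phi_tw_{i,n}-x_0(t)|\ge\delta$ has measure at most $(T_o/c)\int_0^{t_n}(y^{w_{i,n}}-y_0)^2$. By (10), this is $o(t_n)$.

The mean of $|\phi_tw_{i,n}-x_0(t)|$ on $[0,t_n]$ therefore tends to zero. Since $t_{n+1}\le2t_n$ for $n\ge1$, Assumption 3 gives $\eta_i-x_0\to0$. Now apply (R2). ∎

On acyclic graphs the entropy plays no role.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal G$ have no directed cycle. Then any regulable agents can reach asymptotic consensus by output communication.*

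**Proof.** The signal $\bar y_i=y_i-e_{vi}/a_i$ is a convex combination of the outputs of the neighbors of agent $i$. For $n\ge T_o$, let $\eta_i(n)=\phi_{T_o}(w)$, where $w\in W$ is a measurably chosen minimizer of
$$\int_0^{T_o}\big(y^w(t)-\bar y_i(n-T_o+t)\big)^2dt .$$
Earlier values of $\eta_i$ are arbitrary. If $\bar y_i-y_0\to0$, then Assumption 2 and compactness give $\eta_i-x_0\to0$, and (R2) gives $y_i-y_0\to0$. Induct along a topological ordering of $\mathcal G$. ∎

### C. The limit of output communication

Consider identical sampled-data agents with inputs $u_i(n)\in W$ and scalar states $z_i\ge0$:
$$\begin{aligned}
z_i(n)&=\max\big\{\beta(z_i(n-1)),\ \gamma(\Delta_i(n))\big\},\qquad \Delta_i(n)=|u_i(n)-\phi_1u_i(n-1)|,\\
y_i(t)&=q\big(\phi_{t-n}u_i(n)\big)+z_i(n)d_i(t),\qquad n\le t<n+1 .
\end{aligned} \tag{11}$$
Here $|d_i|\le1$ is a disturbance, $\beta,\gamma\in\mathcal K$, and $\beta(z)<z$ for $z>0$. The input $u_i(n)$ is computed from data on $[0,n)$.

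These agents are regulable, with $u_i(n)=\eta_i(n)$. Indeed, $z_i$ is bounded by some $\bar z$, the iterates $\beta^n(\bar z)$ tend to zero, and
$$z_i(n)\le\max\Big\{\beta^{n-m}(\bar z),\ \gamma\big(\max_{m<l\le n}\Delta_i(l)\big)\Big\}.$$

**Theorem 4.** *Let $h>0$ and let $\mathcal G$ contain a directed cycle. Then there are $\beta$ and $\gamma$ such that no control law solves Problem 1 for the agents (11), even when $z_i(0)=2$ is known and the agents share their random numbers.*

The idea of the proof is that an agent gains information about the leader only while its recent corrections exceed those of every follower it listens to. This cannot hold for all agents of a cycle at once.

We first introduce some notation. Let $Q(w)=y^w|_{[0,1]}$ and $\mathcal Q=Q(W)$. For $l\ge1$, let $\varphi_l(t)=l^{-2}\mathsf T_{l-1}(2t-1)$, where $\mathsf T_l$ is the Chebyshev polynomial of degree $l$. For $v=\sum_lv_l\varphi_l$, put $\|v\|_*=\sum_ll|v_l|$.

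Chebyshev coefficients of $v\in C^6[0,1]$ are $O(l^{-6})\|v\|_{C^6}$, so
$$\|v\|_2\le\|v\|_\infty\le\|v\|_*\le C\|v\|_{C^6}.$$
Thus $Q$ is continuous for $\|\cdot\|_*$, the set $\mathcal Q$ is compact, and the first three norms define uniformly equivalent metrics on it.

A *word* of length $L$ is an element of $\mathcal Q^L$. The *orbit word* from $w$ is $(Q(\phi_nw))_{0\le n<L}$. For words of equal length, put $D(c,c')=\sum_n\|c_n-c'_n\|_2$.

**Lemma 3.** *For every $\rho>0$ there are a stationary random sequence $Y=(Y_n)_{n\ge0}$, a constant $\Lambda>0$, and events $\Omega_L$ determined by $Y$, with the following properties. Every realization of $Y$ has the form $(Q(\phi_nw))_{n\ge0}$, $\mathbb P(\Omega_L)\to1$, and for every word $c$ of length $L$,*
$$\mathbb E\big[1_{\Omega_L}e^{-\Lambda D(c,Y_{[0,L)})}\big]\le e^{-(h-3\rho)L}. \tag{12}$$

**Proof.** The sequences $(Q(\phi_nw))_{n\ge0}$ form a compact shift-invariant set, on which the shift has topological entropy $h$. By the variational principle [19], it carries an ergodic law with entropy above $h-\rho$. Let $Y$ have this law. For a sufficiently fine finite Borel partition $P_1,\dots,P_r$ of $\mathcal Q$, the sequence of labels of $Y_n$ has entropy rate above $h-\rho$.

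Choose $s>0$ with $re^{-s}\le\rho$. Choose compact sets $P'_l\subset P_l$ with $\mathbb P(Y_0\notin\bigcup_lP'_l)<\rho/s$. Choose $\Lambda$ so that these sets are at mutual $L^2$ distance at least $2s/\Lambda$.

Let $\Omega_L$ be the event that the label string of $Y_{[0,L)}$ has probability at most $e^{-(h-\rho)L}$, and that at most $\rho L/s$ entries of $Y_{[0,L)}$ lie outside $\bigcup_lP'_l$. The Shannon–McMillan–Breiman theorem and the ergodic theorem [19] give $\mathbb P(\Omega_L)\to1$.

Label each $c_n$ by a nearest set $P'_l$. If $Y_n\in\bigcup_lP'_l$ has a different label, then $\Lambda\|c_n-Y_n\|_2\ge s$. So on $\Omega_L$ we have $\Lambda D(c,Y_{[0,L)})\ge sm-\rho L$, where $m$ is the number of differing labels. Summing over label strings bounds the left side of (12) by $e^{-(h-2\rho)L}(1+re^{-s})^L\le e^{-(h-3\rho)L}$. ∎

**Proof of Theorem 4.**

***Step 1: Constants.*** Note that $N\ge2$. Let $\rho=h/(11N^2)$, and take $Y$ and $\Lambda$ from Lemma 3. Let $\bar a=\max\{a_i/a_{ij}:a_{ij}>0\}$. Choose $C_0$ so large that
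$$\sum_{I}e^{-C_0\sum_ll|I_l|}=\prod_{l\ge1}\frac{1+e^{-C_0l}}{1-e^{-C_0l}}\le e^\rho, \tag{13}$$
where $I$ ranges over finitely supported integer sequences. For $k\ge1$, define $\delta_k$ by
$$(2^{k+1}C_0\bar a+6N\Lambda)\,\delta_k=\rho. \tag{14}$$

By the definition of $h$, for every large $L_k$ there is a set $\mathcal C_k$ of at most $e^{(h+\rho)L_k}$ words such that each orbit word of length $L_k$ is entrywise within $\delta_k$, in $\|\cdot\|_*$, of a member of $\mathcal C_k$. Call the first such member its *codeword*. Put
$$Z_k(v)=\sum_{c\in\mathcal C_k}e^{-\Lambda D(c,v)} .$$
The function $\log Z_k$ is $\Lambda$-Lipschitz for $D$ and is at most $(h+\rho)L_k$. By (12) and Markov's inequality,
$$\mathbb P\big(\log Z_k(Y_{[0,L_k)})>5\rho L_k\big)\le\mathbb P(\Omega_{L_k}^c)+e^{-\rho L_k}.$$
We can therefore fix $L_k$ so large that
$$\mathbb E\big(\log Z_k(Y_{[0,L_k)})-5\rho L_k\big)^+\le2^{-k}\rho L_k. \tag{15}$$

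By uniform continuity, choose $\kappa_k$ strictly decreasing to zero such that, for all inputs and all $m<L_k$,
$$\max_{n<l\le n+m}\Delta_j(l)\le\kappa_k\ \Longrightarrow\ \|Q(u_j(n+m))-Q(\phi_mu_j(n))\|_*\le\delta_k. \tag{16}$$
Finally, let $\mathsf H$ be the binary entropy function, and choose increasing integers $T_k\ge4$ with
$$N\sum_k\mathsf H(2/T_k)\le\rho,\qquad 10N^2(h+\rho)\sum_kL_k/T_k\le\rho. \tag{17}$$

***Step 2: Agents and disturbances.*** Take $\gamma\in\mathcal K$ with $\gamma(\kappa_k)=2^{2-k}$. Define $z-\beta(z)$ by linear interpolation of the values $2^{1-k}/T_k$ at $z=2^{2-k}$, with value zero at $0$ and constant for $z\ge2$. Its slopes lie in $[0,1)$, so $\beta\in\mathcal K$. Also $\beta^m(2^{2-k})\ge2^{1-k}$ for $m\le T_k$.

Define the sets
$$A_{j,k}=\{n\ge T_k:\ \Delta_j(m)\le\kappa_k\text{ for }n-T_k<m\le n\},$$
which decrease with $k$. The *level* $k_j(n)$ is the largest $k$ with $n\in A_{j,k}$, or $0$ if there is none.

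If $k_j(n)=k-1$, then either $n<T_k$, or a correction above $\kappa_k$ occurred in the last $T_k$ steps. Since $z_j(0)=2$, in both cases $z_j(n)\ge\beta^{T_k}(2^{2-k})\ge2^{-k_j(n)}$.

Let $\Theta_{j,n}=\sum_l\theta_{j,n,l}\varphi_l$, where the $\theta_{j,n,l}$ are independent and uniform on $[-\frac12,\frac12)$. Then $\|\Theta_{j,n}\|_\infty<1$. Hence $d_j(n+\cdot)=2^{-k_j(n)}z_j(n)^{-1}\Theta_{j,n}$ is an admissible causal disturbance. It gives
$$y_j(n+\cdot)=V_{j,n}+2^{-k_j(n)}\Theta_{j,n},\qquad V_{j,n}=Q(u_j(n)).$$
Let the leader produce $Y$, and put $V_{0,n}=Y_n$. Take $Y$, $\theta$ and the controllers' random numbers to be independent.

Suppose that a control law solves Problem 1. By Fubini's theorem and bounded convergence, $\mathbb E\int_0^T(y_j-y_0)^2=o(T)$. This expectation equals
$$\sum_{n<T}\mathbb E\Big[\|V_{j,n}-Y_n\|_2^2+4^{-k_j(n)}\,\mathbb E\|\Theta_{j,n}\|_2^2\Big].$$
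Consequently, for every follower $j$,
$$\mathbb E\sum_{n<T}\|V_{j,n}-Y_n\|_2=o(T),\qquad \mathbb E\,\#\{n<T:k_j(n)=0\}=o(T). \tag{18}$$

***Step 3: What an agent observes.*** Fix an agent $i$ on the cycle. Let
$$\mathcal N=\{j\ge1:a_{ij}>0\},\qquad K_i(n)=\min_{j\in\mathcal N}k_j(n),$$
and let $j_n$ be the first index attaining the minimum. The data of agent $i$ are equivalent to $y_i$ and $\sum_{j=0}^Na_{ij}y_j$, since $z_i$ is a function of its own inputs. Put
$$s_n=\sum_{j=0}^Na_{ij}V_{j,n},\qquad \lambda_n=2^{K_i(n)}/a_{ij_n},\qquad X_n=\lambda_ns_n+\Theta_{j_n,n}.$$
Since $j_n\ne i$, the data on $[n,n+1)$ are determined by $u_i(n)$, the levels, $X_n$, and the functions $\Theta_{j,n}$ with $j\ne j_n$.

Let $R_n$ be the array $(\theta_{j,n,l})_{j,l}$ with row $j_n$ replaced by the coefficients of $X_n$, reduced modulo $1$ to $[-\frac12,\frac12)$. Let $\mathcal F_n$ be generated by all of $Y$, the controllers' random numbers, and the noises before time $n$.

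The quantities $s_n$, $\lambda_n$ and $j_n$ are $\mathcal F_n$-measurable, and a translate of a uniform variable modulo $1$ is uniform. So, given $\mathcal F_n$, the entries of $R_n$ are independent and uniform. As $R_0,\dots,R_{n-1}$ are $\mathcal F_n$-measurable, the collection $R$ of all $R_n$ and the controllers' random numbers is **independent of $Y$**.

***Step 4: A description of the data.*** Fix an integer $T$. We describe the data of agent $i$ on $[0,T)$ to a decoder that knows $R$. Each item of the description has a cost. Given $R$ and the earlier items, the sum of $e^{-\mathrm{cost}}$ over the possible values of an item will be at most one.

*Levels.* Each maximal interval of $A_{j,k}$ is preceded by $T_k$ times outside $A_{j,k}$. So the indicator of $A_{j,k}$ starts at zero and changes at most $2T/T_k$ times on $[0,T)$. This leaves at most $e^{T\mathsf H(2/T_k)}$ possibilities. By (17), all levels of all agents can be named at cost $\rho T$. This is the first item.

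*Segments.* Call $n$ a *$k$-switch* if the indicator of some $A_{j,k}$ differs at $n-1$ and $n$. There are at most $2NT/T_k$ such times. For $k\ge1$, cut each maximal interval of $\{n<T:K_i(n)=k\}$ at the multiples of $L_k$. Call the pieces *segments of level $k$*. A segment is *regular* if it has length $L_k$ and contains no $k$-switch.

Each maximal interval starts at a $k$-switch or a $(k+1)$-switch, and contains at most two short segments. So at most $10NT/T_k$ segments of level $k$ are irregular.

*Codewords.* The remaining items are listed in time order. At the start $n$ of a segment of level $k$, let $c^j$ be the codeword of the orbit word from $u_j(n)$, and let $c^0$ be that of $Y_{[n,n+L_k)}$. We name $c^j$ for $j\in\mathcal N\cup\{0\}$, which makes at most $N$ codewords.

On an irregular segment, each codeword costs $(h+\rho)L_k$. On a regular segment, we first select an anchor $c^*$. Exactly one of two cases occurs.

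- If $k_i\ge k$ throughout the segment, then $c^*=c^i$. This is free, because the decoder can compute $u_i(n)$ from the earlier data.
- If $k_i<k$ throughout the segment, then $c^*=c^0$, named at cost $(h+\rho)L_k$.

Each $c^j$ is then named at cost $\Lambda D(c^j,c^*)+\log Z_k(c^*)$.

*Integers.* At a time $n$ in a segment of level $k$, let $\tilde s_n$ be the corresponding entry of $\sum_ja_{ij}c^j$. All followers in $\mathcal N$ have level at least $k$ on the segment. So (16) gives
$$\lambda_n\|s_n-\tilde s_n\|_*\le2^{k+1}\bar a\delta_k. \tag{19}$$
If $K_i(n)=0$, put $\tilde s_n=0$. In both cases $\tilde s_n$ is $\mathcal F_n$-measurable: later levels affect how the codewords are named, but not their values.

At each time $n$ we name the integers
$$I_{n,l}=\big\lfloor\lambda_n(s_n-\tilde s_n)_l+\theta_{j_n,n,l}+\tfrac12\big\rfloor,\qquad l\ge1,$$
at cost $\rho+C_0\sum_ll|I_{n,l}|$, as (13) permits. For $\theta$ uniform on $[-\frac12,\frac12)$ we have $\mathbb E|\lfloor x+\theta+\frac12\rfloor|=|x|$. Hence
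$$\mathbb E\Big[\sum_ll|I_{n,l}|\ \Big|\ \mathcal F_n\Big]=\lambda_n\|s_n-\tilde s_n\|_*. \tag{20}$$
In particular, $I_n$ is finitely supported almost surely.

The $l$th coefficient of $X_n$ lies in $\lambda_n(\tilde s_n)_l+I_{n,l}+[-\frac12,\frac12)$, and $R_n$ gives it modulo $1$. So the decoder recovers $X_n$, then the data on $[n,n+1)$, and then $u_i(n+1)$. By induction, $R$ and the description determine the word $V_i=(V_{i,n})_{n<T}$.

***Step 5: Upper bound on the cost.*** Let $\ell_i$ be the total cost. The levels cost $\rho T$. The irregular segments cost at most $\rho T$ by (17). The fixed parts of the integer costs add up to $\rho T$.

Consider a regular segment, and restrict all words to it. Each of the words $c^j$ in use, including the anchor, is entrywise within $2\delta_k$ of the corresponding $V_j$. By the triangle inequality and the Lipschitz property of $\log Z_k$, naming $c^j$ costs at most
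$$\Lambda D(c^j,Y)+2\Lambda D(c^*,Y)+\log Z_k(Y).$$
Apart from the anchor, the codewords of the segment therefore cost at most
$$6N\Lambda\delta_kL_k+2N\Lambda\sum_{j=1}^ND(V_j,Y)+5N\rho L_k+N\big(\log Z_k(Y)-5\rho L_k\big)^+. \tag{21}$$

We sum (21) over the regular segments and take expectations.

- By (14), (19) and (20), the first term and the variable integer costs at times with $K_i\ge1$ together contribute at most $\rho T$.
- By (18) and (20), the second term and the variable integer costs at times with $K_i=0$ contribute $o(T)$.
- The third term contributes at most $5N\rho T$.
- For the last term, extend the sum to all intervals $[mL_k,(m+1)L_k)\subset[0,T)$ and all $k$. Stationarity and (15) bound it by $N\rho T$.

Anchors are paid for only at times with $k_i<K_i$. With $n_i=\mathbb E\,\#\{n<T:k_i(n)\ge K_i(n)\}$, we conclude that
$$\mathbb E\ell_i\le(4+6N)\rho T+(h+\rho)(T-n_i)+o(T). \tag{22}$$

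***Step 6: Lower bound and conclusion.*** Given $R$, each description determines one word, and the sum of $e^{-\mathrm{cost}}$ over all descriptions is at most one. Since $Y$ is independent of $R$, summing (12) over descriptions gives
$$\mathbb E\big[1_{\Omega_T}e^{-\ell_i-\Lambda D(V_i,Y_{[0,T)})}\big]\le e^{-(h-3\rho)T}.$$
By Markov's inequality, the nonnegative variable $\ell_i+\Lambda D(V_i,Y_{[0,T)})$ exceeds $(h-4\rho)T$ with probability tending to one. By (18), $\mathbb E\ell_i\ge(h-4\rho)T-o(T)$. Comparing with (22), we obtain
$$(h+\rho)\,n_i\le(9+6N)\rho T+o(T). \tag{23}$$

At each time, an agent of highest level on the cycle satisfies $k_i\ge K_i$, because it listens to its predecessor on the cycle. So the numbers $n_i$ along the cycle add up to at least $T$. Summing (23) and letting $T\to\infty$ gives
$$h+\rho\le N(9+6N)\rho<11N^2\rho=h,$$
a contradiction. ∎

Theorems 2–4 together give the exact condition.

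**Theorem 5.** *Under Assumptions 1 and 2, Problem 1 is solvable for every family of regulable agents if and only if $h=0$ or $\mathcal G$ has no directed cycle.*

**Remark 5.** Under Assumption 1, the agents of Theorem 4 reach asymptotic consensus on the same graph by compensator communication (Remark 1). Under Assumption 2, they also do so by output communication on any spanning tree rooted at the leader (Theorem 3). Adding links can therefore destroy solvability. This depends on the summed measurement $e_{vi}$, which prevents an agent from ignoring a neighbor.

**Remark 6.** The agents (11) are built for the proof, and their decay rate is slow. Theorem 4 shows that a general result for chaotic leaders on graphs with cycles must restrict the agents or their regulators. It does not say that any particular class, such as that of [5], fails.

## IV. An Illustrative Example

Let the leader be the Duffing oscillator $\ddot y_0=-y_0-y_0^3$, with state $(y_0,\dot y_0)$ and energy in a compact subinterval of $(0,\infty)$. Assumption 2 holds, and this annulus has action-angle coordinates. By Remark 3, $h=0$ and Assumption 3 holds.

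Take the edges $0\to1\to2\to3\to1$ with unit weights. The least eigenvalue of $\mathcal H+\mathcal H^T$ is $(5-\sqrt{17})/2$, so (3) holds with $G=I$ and $\mu=5$. Below we omit the agent index and write $\eta=(\hat y,\hat v)$.

- *Agent 1* has unstable zero dynamics:
$$\dot x=x+\psi(y),\qquad \dot y=u,\qquad \psi(y)=y+y^3 .$$
Put $\varpi(w)=-\int_0^\infty e^{-t}\psi(y^w(t))\,dt$, $\chi_1=x-\varpi(\eta)$ and $\chi_2=\psi(y)-\psi(\hat y)$. Between jumps, the regulator
$$u=\big(\psi'(\hat y)\hat v-4\chi_1-3\chi_2\big)/\psi'(y)$$
gives the Hurwitz system $\dot\chi_1=\chi_1+\chi_2$, $\dot\chi_2=-4\chi_1-3\chi_2$. Since $\varpi$ is continuous and $|\hat e|\le|\chi_2|$, (2) holds.

- *Agent 2* has a known input delay $\tau_0$ of any size: $\dot y=-y^3+u(t-\tau_0)$. Let $u(t)$ be the value of $\hat v+\hat y^3$ at $\phi_{\tau_0}\eta(t)$. For $t\ge\tau_0$ and between jumps,
$$\tfrac{d}{dt}|\hat e|\le-\tfrac14|\hat e|^3+C\max_{t-\tau_0<n\le t}\Delta(n).$$
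A jump changes $\hat e$ by at most $\Delta(n)$, so (2) holds.

- *Agent 3* is any parametric strict feedback system with unknown parameters, regulated as in Remark 2.

By Theorem 2, the compensator (5) gives $y_i-y_0\to0$ almost surely for all three agents. No regulator gain has to be computed.

Now replace the leader by a smooth equation $y_0^{(3)}=F(y_0,\dot y_0,\ddot y_0)$ on a compact invariant set containing a horseshoe. Then $h>0$. By Theorem 4, the same graph carries regulable agents for which Problem 1 has no solution.

## V. Conclusion

We have considered a known observable leader on a compact set and a fixed rooted digraph. Output communication achieves time-averaged consensus for all regulable agents exactly when the leader has zero entropy or the followers form no cycle. In these cases no small gain condition is needed. In the remaining case, compensator communication is strictly more powerful.

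On graphs with cycles, asymptotic convergence has been proved only under Assumptions 2 and 3. Whether it holds for all observable leaders of zero entropy is left open. So is the question of when (5) can be replaced by a deterministic finite-dimensional compensator.

## References

[1] P. Wieland, R. Sepulchre and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.

[2] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] A. Isidori, L. Marconi and G. Casadei, "Robust output synchronization of a network of heterogeneous nonlinear agents via nonlinear regulation theory," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] L. Zhu, Z. Chen and R. H. Middleton, "A general framework for robust output synchronization of heterogeneous nonlinear networked systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

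[5] G. Li and L. Wang, "Adaptive output consensus of heterogeneous nonlinear multi-agent systems: A distributed dynamic compensator approach," arXiv preprint, Dec. 2019.

[6] H. F. Grip, A. Saberi and A. A. Stoorvogel, "Synchronization in networks of minimum-phase, non-introspective agents without exchange of controller states: Homogeneous, heterogeneous, and nonlinear," *Automatica*, vol. 54, 2015.

[7] M. Bürger and C. De Persis, "Dynamic coupling design for nonlinear output agreement and time-varying flow control," *Automatica*, vol. 51, 2015.

[8] A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh, "Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances," arXiv:2602.10523, 2026.

[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[10] R. Arora, O. Dekel and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," *Proc. ICML*, 2012.

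[11] Y. K. Cheung and G. Piliouras, "Online optimization in games via control theory: Connecting regret, passivity and Poincaré recurrence," *Proc. ICML*, 2021.

[12] K. McGoff and A. B. Nobel, "Empirical risk minimization and complexity of dynamical models," *Ann. Statist.*, vol. 48, 2020.

[13] A. V. Savkin, "Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control," *Automatica*, vol. 42, 2006.

[14] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[15] A. Katok, "Lyapunov exponents, entropy and periodic orbits for diffeomorphisms," *Publ. Math. IHÉS*, vol. 51, 1980.

[16] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[17] M. Krstić, I. Kanellakopoulos and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

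[18] D. Williams, *Probability with Martingales*. Cambridge Univ. Press, 1991.

[19] T. Downarowicz, *Entropy in Dynamical Systems*. Cambridge Univ. Press, 2011.
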